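# Neural Network Approximation: Two Analytic Hidden Layers Are Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded, elementary activation function $\sigma$, real analytic on all of $\mathbb R$, is introduced. We prove that one $\sigma$-activated architecture with two hidden layers and $(1+o(1))\,d^2/\ln d$ neurons approximates every continuous function on $[0,1]^d$ uniformly to any accuracy. The depth is optimal, and earlier constructions with continuous activations use on the order of $d^2$ neurons. The result answers a question of Yarotsky, and it also holds for a strictly increasing sigmoidal variant of $\sigma$. We show that the neuron count is asymptotically sharp, including its constant, among networks of Kolmogorov type with bounded output terms and arbitrary continuous activations. Finally, we give a three-hidden-layer network with continuous activations, fixed width, closed-form parameters and an explicit uniform error bound.

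## 1. Introduction

How small can a network be if it must approximate every continuous function uniformly? Shen, Yang and Zhang [14] showed that three hidden layers of width $\max\{d,N\}$, with floor, exponential and step activations, approximate each $f\in C([0,1]^d)$ within
$$2\omega_f(2\sqrt d)\,2^{-N}+\omega_f(2\sqrt d\,2^{-N}),$$
where $\omega_f$ is the Euclidean modulus of continuity. Later work made the size independent of the accuracy. For discontinuous activations the problem is now settled: Cheng, Wang and Wang [2] proved that the minimum number of hidden neurons is $d+1$ for $d\ge2$.

Less is known for continuous activations. The constructions surveyed in [2] all use on the order of $d^2$ neurons for uniform approximation. Those with two hidden layers rely on non-elementary activations that store a dense list of functions [4, 12]. Those with elementary activations are deeper, and their activations are not analytic on $\mathbb R$ [15, 16]. Yarotsky [15, Section 4] asked whether a single elementary function, analytic on the whole line, can make a fixed architecture universal.

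We answer this question with the least possible depth and a subquadratic number of neurons. Set
$$s(t)=t-\frac1\pi\arctan\frac{\sin 2\pi t}{1+e^{-t^2}+\cos 2\pi t},\qquad 
\varrho(t)=\cos^2(\pi t)\,\sin\!\big(\ln(1+t^2)\,\sin s(t)\big),$$
and
$$\sigma(t)=\varrho(t)+\varrho(t+\tfrac12).$$
The denominator in $s$ is positive, so $\sigma$ is real analytic on $\mathbb R$. Also $|\sigma|\le1$. For integers $d\ge1$ and $k\ge2$, put
$$m(d,k)=\Big\lceil 2d\ln(2k)\,\big(\tfrac{k}{k-1}\big)^d\Big\rceil .$$

**Theorem 1.1.** *Let $d\ge1$, $k\ge2$ and $m=m(d,k)$. There are constants $c_{qi}>0$ and indices $p_{qi}\in\{1,\dots,k\}$, depending only on $d$ and $k$, with the following property. For every $f\in C([0,1]^d)$ and $\varepsilon>0$ there are positive integers $M_1,M_2,a_1,\dots,a_k,b_1,\dots,b_m$ such that*
$$\phi(x)=3\|f\|_\infty\sum_{q=1}^m\sigma\Big(b_q+M_2\sum_{i=1}^d c_{qi}\,\sigma\big(a_{p_{qi}}+M_1x_i\big)\Big)$$
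*satisfies $\|\phi-f\|_\infty\le\varepsilon$. This network has two hidden layers, of widths $kd$ and $m$. For a suitable $k=k(d)$, its number of hidden neurons is*
$$kd+m=(1+o(1))\,\frac{d^2}{\ln d}\qquad(d\to\infty).$$

The activation can also be made sigmoidal.

**Corollary 1.2.** *The elementary analytic function*
$$\widehat\sigma(t)=\arctan t+\frac{\sigma(t)}{12(1+t^2)}$$
*is strictly increasing, with limits $\pm\pi/2$. For $d,k,m$ as above, the $\widehat\sigma$-activated networks with two hidden layers of widths $(k+1)d$ and $m+1$ are dense in $C([0,1]^d)$.*

Compared with the main theorem of [14], Theorem 1.1 removes one layer, makes the width independent of the accuracy, and replaces three activations by one analytic activation. No further layer can be removed: for $d\ge2$, one hidden layer of fixed width is not dense for any continuous activation [2, 11]. The count $d^2/\ln d$ is sharp in a natural class of networks, as Corollary 2.2 shows.

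Section 2 discusses the scope of these results, states the lower bound and the underlying superposition theorem, and reviews related work. Section 3 contains the proofs. Section 4 treats explicit parameters, and Section 5 concludes.

## 2. Discussion

### 2.1. Scope of the results

Theorem 1.1 concerns expressive power. It gives no bound on the integer parameters and no training method. Closed-form parameters and an explicit error bound are obtained in Theorem 4.1, with one more layer and simpler continuous activations.

The saving in neurons is asymptotic in $d$. The proof also works with $k=m=2d+1$ and $p_{qi}=q$, so $(d+1)(2d+1)$ neurons suffice in every dimension.

### 2.2. Optimality of the number of neurons

Write a network with two hidden layers of widths $(n,m)$ as
$$F=\sum_{q=1}^m g_q\circ h_q .$$
Here $h_q$ is the input of the $q$-th neuron of the second layer, and $g_q$ is its activation times its output weight. The output bias is included in $g_1$.

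We say that the network is of **Kolmogorov type** if each first-layer neuron reads a single coordinate and each $h_q$ is monotone in each coordinate. Its **amplitude** is $\max_q\|g_q\circ h_q\|_\infty$.

Call $(n,m)$ **sufficient** if every $f\in C([0,1]^d)$ is the uniform limit of a sequence of such networks with widths $(n,m)$, continuous activations and bounded amplitudes. The activations may differ between neurons, and may depend on $f$ and on the accuracy.

**Theorem 2.1.** *If $d\ge3$ and $(n,m)$ is sufficient, then for every integer $0\le r<d/2-1$,*
$$m\ \ge\ (r+1)\exp\Big(\frac{(d-2r-2)^2}{n}\Big).\tag{1}$$

In particular, $n=kd$ forces $m\ge e^{(d-4)/k}$. The exponential growth of $m(d,k)$ in $d/k$ is therefore unavoidable in this class.

**Corollary 2.2.** *The minimum of $n+m$ over sufficient pairs is $(1+o(1))\,d^2/\ln d$. The same holds when $\sigma$ is the only activation allowed.*

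The discontinuous networks of widths $(d,1)$ in [2] are of Kolmogorov type with bounded amplitude. Within this class, continuity thus costs a factor asymptotic to $d/\ln d$. We do not prove a matching lower bound for unrestricted networks.

### 2.3. Kolmogorov–Arnold superposition theorem

Kolmogorov's representation [7] evaluates $2d+1$ inner functions on each coordinate, and each value feeds one outer function. This causes the quadratic neuron count. The next theorem shares inner values among many outer functions.

**Theorem 2.3.** *Let $d\ge1$, $k\ge2$ and $m=m(d,k)$. There are $c_{qi}\in(0,1/d)$, $p_{qi}\in\{1,\dots,k\}$, and continuous nondecreasing $\psi_1,\dots,\psi_k:[0,1]\to[0,1]$ such that every $f\in C([0,1]^d)$ can be written as*
$$f(x)=\sum_{q=1}^m g_q\Big(\sum_{i=1}^d c_{qi}\,\psi_{p_{qi}}(x_i)\Big),\qquad g_q\in C([0,1]),\quad\|g_q\|_\infty\le3\|f\|_\infty .$$

Table 1 compares the resulting network with earlier ones. The linear counts stated in [4, 12] include only one of several copies of the first layer. As in [2], we count all neurons.

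*Table 1. Uniform approximation on $[0,1]^d$.*

| Paper | Hidden layers | Hidden neurons | Activations | Error |
|---|---|---|---|---|
| [14] | 3 | $d+N+1$ | floor, exponential, step | depends on $N$ |
| [2] | 2 | $d+1$ | discontinuous | arbitrary |
| [12], [4] | 2 | $O(d^2)$ | analytic or $C^\infty$, not elementary | arbitrary |
| [15] | $O(1)$ | $O(d^2)$ | $\sin$ and $\arcsin$, or one $C^1$ function | arbitrary |
| [16] | 11 | $O(d^2)$ | continuous, piecewise elementary | arbitrary |
| Theorem 1.1 | 2 | $(1+o(1))d^2/\ln d$ | elementary and analytic | arbitrary |

### 2.4. Discussion of related work

Maiti, Michelle and Yang [13] reduce the number of distinct parameters in [16] to $O(d)$ by reusing subnetworks, while the neuron count stays quadratic. Li, Yang and Zhang [10] obtain fixed-size Sobolev approximation with a piecewise defined $C^\infty$ activation and width exponential in $d$. Li, Shen, Yang and Zhang [9] obtain sharp parameter bounds in $L^p$, $p<\infty$, and their activations include an elementary analytic family.

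Several of our ingredients come from earlier work. Combining a universal neuron with a superposition theorem is the method of Maiorov and Pinkus [12]. Universal formulas go back to Boshernitzan [1] and Laczkovich and Ruzsa [8]. Staircases, partitions of unity and irrational windings are combined in [15, 16]. The category argument for superpositions is due to Hedberg [5] and Kahane [6].

The new steps are to control the winding by the bias of a single neuron, to prove a superposition theorem in which only a small fraction of the terms need be useful at each point, and to prove the lower bound.

## 3. Theoretical Analysis

Section 3.2 derives the main results from Theorems 2.1 and 2.3 and a proposition about one neuron. These three statements are proved independently in Sections 3.3–3.5.

### 3.1. Notations

- $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$.
- For a compact interval $K$, $|K|$ is its length and $U_K$ is the uniform probability measure on it. If $|K|=0$, then $U_K$ is a point mass.
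- $h_*\mu$ is the image of a measure $\mu$ under $h$, and $\|\mu\|=\int d|\mu|$.

### 3.2. Proof of Theorem 1.1 and Corollaries 1.2 and 2.2

**Proposition 3.1.** *We have $|\sigma'|<11$. For every continuous $g:[0,1]\to[-1,1]$, integer $M\ge1$ and $\varepsilon>0$, there are arbitrarily large integers $b$ with*
$$|\sigma(Mx+b)-g(x)|\le\omega_g(1/M)+\varepsilon\qquad(0\le x\le1).$$
*If $g$ is nondecreasing, we may also require $\sigma'\ge-\varepsilon$ on $[b,b+M]$.*

*Proof of Theorem 1.1.* By Theorem 2.3,
$$f=3\|f\|_\infty\sum_qg_q\circ h_q,\qquad |g_q|\le1,\qquad h_q(x)=\sum_ic_{qi}\psi_{p_{qi}}(x_i)\in[0,1].$$
Fix $\eta>0$. By Proposition 3.1, choose first $M_2,b_q$ and then $M_1,a_p$ so that on $[0,1]$
$$|\sigma(M_2t+b_q)-g_q(t)|\le\eta,\qquad|\sigma(M_1t+a_p)-\psi_p(t)|\le\frac{\eta}{11M_2}.$$
Since $\sum_ic_{qi}\le1$ and $|\sigma'|<11$, we obtain $\|\phi-f\|_\infty\le6m\eta\|f\|_\infty$. This is at most $\varepsilon$ for small $\eta$.

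For large $d$, take $k=1+\lceil d/(\ln d-3\ln\ln d)\rceil$. Then
$$\big(\tfrac k{k-1}\big)^d\le e^{d/(k-1)}\le d/\ln^3d.$$
Hence $m=O(d^2/\ln^2d)$, while $kd=(1+o(1))d^2/\ln d$. ∎

*Proof of Corollary 1.2.* The limits are clear, and
$$(1+t^2)\,\widehat\sigma'(t)=1+\frac{\sigma'(t)}{12}-\frac{2t}{1+t^2}\,\frac{\sigma(t)}{12}>0 .$$
As $b\to\infty$, uniformly for $u\in[0,M]$,
$$12(1+b^2)\big(\widehat\sigma(b+u)-\arctan b\big)=12u+\sigma(b+u)+o(1).$$
By Proposition 3.1, the functions $\alpha\widehat\sigma(Mx+b)+\beta x+\gamma$ are therefore dense in $C([0,1])$. One neuron also approximates the identity on any compact set, through $(\widehat\sigma(\tau u)-\widehat\sigma(0))/(\tau\widehat\sigma'(0))$ with $\tau\to0$.

Approximate the outer functions in Theorem 2.3 in this way. Their linear parts add up to $\sum_q\beta_qh_q$, which costs one extra neuron in the second layer. Then approximate the inner functions. Their linear parts cost one extra neuron per coordinate. ∎

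*Proof of Corollary 2.2.* Fix $\epsilon\in(0,1)$ and suppose $n+m\le(1-\epsilon)d^2/\ln d$. For $r=\lfloor d/\ln d\rfloor$, the right side of (1) is at least
$$(d/\ln d)\,d^{(1-o(1))/(1-\epsilon)}.$$
This exceeds $d^2$ for large $d$, so $(n,m)$ is not sufficient.

For the upper bound, the networks in Theorem 1.1 have amplitude at most $3\|f\|_\infty$, and only monotonicity remains to be arranged. By Proposition 3.1, $\sigma$ increases somewhere. So there are $t_0,\tau$ such that $\ell(t)=\sigma(t_0+\tau t)$ has $\ell'\ge c>0$ on $[0,1]$.

In the proof of Theorem 1.1, approximate $\psi_p$ by $\sigma(M_1t+a_p)+\gamma\ell(t)$ with a small $\gamma>0$. Choose $a_p$ so that also $\sigma'\ge-\gamma c/M_1$ on $[a_p,a_p+M_1]$. These approximants are nondecreasing, and they need only $d$ more neurons in total. ∎

### 3.3. Proof of Proposition 3.1

Write
$$L(t)=\ln(1+t^2),\qquad\Theta(t)=L(t)\sin s(t),\qquad y_n=\sin\big(L(n)\sin n\big).$$
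We show that $\sigma$ asymptotically interpolates $(y_n)$, and that blocks of this sequence approximate every finite list in $[-1,1]$.

**Step 1: Derivative bounds.** Let $R(t)=1+e^{-t^2}$. Differentiation gives
$$s'(t)=\frac{R^2-1+R'\sin(2\pi t)/\pi}{(R-1)^2+4R\cos^2\pi t}.$$
Thus $\cos^2(\pi t)|s'(t)|\le\frac14(3+|t|)e^{-t^2}$. Since $L(t)\le t^2$,
$$\cos^2(\pi t)\,|\Theta'(t)|\le\frac{2|t|}{1+t^2}+\frac{t^2(3+|t|)}{4}e^{-t^2}.\tag{2}$$
The right side is less than $2$ and tends to $0$ at infinity. Hence $|\varrho'|\le\pi+2$ and $|\sigma'|<11$.

**Step 2: Interpolation.** Let $n(t)=\lfloor t+\frac12\rfloor$. We claim that
$$\cos(\pi t)\big(\sin\Theta(t)-y_{n(t)}\big)\to0\qquad(t\to+\infty).\tag{3}$$
Where $\cos^2\pi t\le1/t$, the expression is at most $2/\sqrt t$ in absolute value. Elsewhere, the argument of the arctangent in $s$ differs from
$$\frac{\sin2\pi t}{1+\cos2\pi t}=\tan\pi(t-n(t))$$
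by at most $e^{-t^2}/(2\cos^2\pi t)^2\le t^2e^{-t^2}$. So $|s(t)-n(t)|\le t^2e^{-t^2}$, and
$$|\Theta(t)-L(n(t))\sin n(t)|\le L(t)\,t^2e^{-t^2}+|L(t)-L(n(t))|\to0 .$$
This proves (3). Combining (2), (3) and $n(t+\frac12)=\lfloor t\rfloor+1$, we get
$$\sigma(t)=\cos^2(\pi t)\,y_{n(t)}+\sin^2(\pi t)\,y_{\lfloor t\rfloor+1}+o(1),\tag{4}$$
$$\sigma'(t)=\pi(\sin2\pi t)_+\,\big(y_{\lfloor t\rfloor+1}-y_{\lfloor t\rfloor}\big)+o(1).\tag{5}$$

**Step 3: Every block occurs approximately.** Fix $z_1,\dots,z_K\in[-1,1]$ and $\eta>0$. The number $e^{\mathrm i}$ is transcendental by the Hermite–Lindemann theorem, so $\sin1,\dots,\sin K$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the line $A\mapsto(A\sin j)_{j\le K}$ is dense in $(\mathbb R/2\pi\mathbb Z)^K$. Compactness and translation invariance give $T$ such that every interval of length $T$ contains an $A$ with
$$|\sin(A\sin j)-z_j|\le\eta\qquad(j\in[K]).$$

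By Dirichlet's theorem there are reduced fractions $p/r$, with $r$ arbitrarily large, such that $|\frac1{2\pi}-\frac pr|<r^{-2}$. The points $jp/r$, $0\le j<r$, are equally spaced modulo $1$. Hence any $r$ consecutive integers include one within $3\pi/r$ of $2\pi\mathbb Z$.

Choose $A\in[L(r^2),L(r^2)+T]$ as above, and $t_0\ge r^2$ with $L(t_0)=A$. Then choose an integer $n\in[t_0,t_0+r]$ within $3\pi/r$ of $2\pi\mathbb Z$. Since $L'(t)\le2/t$,
$$|L(n+j)\sin(n+j)-A\sin j|\le\frac{2(r+K)}{r^2}+\frac{3\pi A}{r}\qquad(j\in[K]).$$
The right side tends to $0$, because $A=O(\ln r)$. So there are arbitrarily large $n$ with $|y_{n+j}-z_j|\le2\eta$ for all $j\in[K]$.

**Step 4: Choice of the bias.** Step 3 gives arbitrarily large $b$ with
$$\big|y_{b+j}-g(\min\{j/M,1\})\big|\le\varepsilon/10\qquad(0\le j\le M+1).$$
For $t=Mx+b$, the main term of (4) is a convex combination of $y_{\lfloor t\rfloor}$ and $y_{\lfloor t\rfloor+1}$. Both lie within $\omega_g(1/M)+\varepsilon/10$ of $g(x)$. If $g$ is nondecreasing, the main term of (5) is at least $-\pi\varepsilon/5$. Taking $b$ large proves both claims. ∎

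### 3.4. Proof of Theorem 2.3

The classical argument needs most inner sums to identify a small box containing $x$. Here only $d+1$ of the $m$ sums are guaranteed to do so. Algebraic independence will ensure that at most $d$ of the others contribute an error.

**Step 1: The sharing pattern.** Say that $p\in[k]^d$ *avoids* $v\in[k]^d$ if $p_i\ne v_i$ for all $i$. Choose $p_1,\dots,p_m\in[k]^d$ independently and uniformly. For fixed $v$, the number $X$ of vectors avoiding $v$ is binomial with success probability $\alpha=(1-1/k)^d$. Thus
$$\mathbb P(X\le d)\le2^d\,\mathbb E\,2^{-X}=2^d(1-\alpha/2)^m<2^de^{-m\alpha/2}\le k^{-d}.$$
By the union bound, we can fix $p_q=(p_{qi})_i$ so that every $v$ is avoided by $p_q$ for at least $d+1$ indices $q$.

Fix also $md$ numbers $c_{qi}\in(0,1/d)$ that are algebraically independent over $\mathbb Q$.

Let $\Psi$ be the complete metric space, in the uniform norm, of $k$-tuples of continuous nondecreasing maps $[0,1]\to[0,1]$. Each tuple defines $h_q(x)=\sum_ic_{qi}\psi_{p_{qi}}(x_i)$. For $\|f\|_\infty=1$, let $\Psi_f$ consist of the tuples that admit $g_q\in C([0,1])$ with
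$$\|g_q\|_\infty\le\frac1m,\qquad\Big\|f-\sum_qg_q\circ h_q\Big\|_\infty<1-\frac1{2m}.\tag{6}$$
This set is open, by uniform continuity of the $g_q$. Steps 2–4 show that it is dense.

**Step 2: Staircases and labels.** Let $J$ be a large integer. For $p\in[k]$, call the open intervals
$$\Big(\frac{l-1}{kJ},\frac l{kJ}\Big),\qquad l\in[kJ],\quad l\equiv p\pmod k,$$
the *$p$-gaps*. The components of their complement in $[0,1]$ are the *$p$-plateaus*. These are closed intervals, possibly points, of length less than $1/J$.

Take $\psi_p$ constant on each $p$-plateau, with strictly increasing rational values, and affine on each $p$-gap. Any element of $\Psi$ can be approximated by such tuples as $J\to\infty$. We also take $J$ so large that $\omega_f(\sqrt d/J)\le1/(8m)$. It suffices to show that such a tuple belongs to $\Psi_f$.

A *$q$-box* is a product whose $i$-th factor is a $p_{qi}$-plateau. Each coordinate lies in at most one gap. Step 1 therefore gives:

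$$\text{every }x\text{ lies in a }q\text{-box for at least }d+1\text{ indices }q.\tag{7}$$

On a $q$-box $Q$, the vector $(\psi_{p_{qi}}(x_i))_i$ takes a rational value that it takes nowhere else. So $h_q$ equals a constant $\lambda_{q,Q}$ on $Q$, which we call a *$q$-label*. Different $q$-boxes have different labels, because $c_{q1},\dots,c_{qd}$ are linearly independent over $\mathbb Q$.

**Step 3: There are at most $d$ false labels.** Call $q$ *false at $x$* if $h_q(x)$ is a $q$-label although $x$ lies in no $q$-box. Suppose that $l$ indices are false at $x$.

Let $\mathbb F$ be the field generated by all the numbers $\psi_p(x_i)$. For each $i$ at most one of them is irrational, so $\mathbb F$ has transcendence degree at most $d$ over $\mathbb Q$. Each false $q$ gives a relation
$$\sum_ic_{qi}\big(\psi_{p_{qi}}(x_i)-r_i\big)=0,\qquad r_i\in\mathbb Q,$$
in which the brackets belong to $\mathbb F$ and do not all vanish. This relation expresses one entry of the $q$-th row of $(c_{qi})$ through the rest of that row.

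Hence the field obtained by adjoining all $c_{qi}$ to $\mathbb F$ is generated over $\mathbb F$ by $md-l$ elements. It contains $md$ algebraically independent numbers. So $md\le d+md-l$, that is, $l\le d$.

**Step 4: The outer functions.** Pick a point $x_Q$ in each box, and define
$$g_q(t)=\frac1m\sum_{q\text{-boxes }Q}f(x_Q)\Big(1-\frac{|t-\lambda_{q,Q}|}{\eta}\Big)_+ .$$
For small $\eta$ the summands have disjoint supports, so $\|g_q\|_\infty\le1/m$.

Fix $x$, and let $G$ be the set of $q$ for which $x$ lies in a $q$-box $Q_q$. There are finitely many boxes, all closed. So there are a neighbourhood $V_x$ and $\eta_x>0$ such that the following hold for $z\in V_x$ and $\eta<\eta_x$.

- If $h_q(x)$ is not a $q$-label, then $g_q(h_q(z))=0$.
- If $q\in G$, then $g_q(h_q(z))=\theta_qf(x_{Q_q})/m$ with $\theta_q\in[0,1]$, and $|f(x_{Q_q})-f(z)|\le1/(4m)$.
- Every box containing $z$ contains $x$. By (7), $\theta_q=1$ for at least $d+1$ indices $q\in G$.

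All remaining indices are false at $x$, and together they contribute at most $d/m$. Therefore
$$\Big|f(z)-\sum_qg_q(h_q(z))\Big|\le\Big(1-\frac1m\sum_{q\in G}\theta_q\Big)+\frac1{4m}+\frac dm\le1-\frac3{4m}.$$
Finitely many $V_x$ cover the cube, so one $\eta$ works everywhere. This proves (6).

**Step 5: Iteration.** Let $(f_j)$ be dense in the unit sphere of $C([0,1]^d)$. By Baire's theorem, some tuple lies in every $\Psi_{f_j}$. Fix it.

Given $f\ne0$, approximate $f/\|f\|_\infty$ by some $f_j$ within $1/(6m)$. By (6), there are $g_q$ with
$$\|g_q\|_\infty\le\frac{\|f\|_\infty}m,\qquad\Big\|f-\sum_qg_q\circ h_q\Big\|_\infty\le\Big(1-\frac1{3m}\Big)\|f\|_\infty .$$
Repeat this on the successive residuals and add the outer functions. The series converge uniformly and represent $f$ exactly. Their sums have norm at most $\frac1m\cdot3m\|f\|_\infty=3\|f\|_\infty$. ∎

### 3.5. Proof of Theorem 2.1

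We look for many disjoint boxes, carrying probability measures that no $h_q$ distinguishes well. The following lemma supplies the measures in one coordinate.

**Lemma 3.2.** *For each $m$ there is $C=C(m)\ge1$ with the following property. Let $\psi_1,\dots,\psi_m$ be continuous monotone functions on a compact interval $I$, all affine combinations of the same $k\ge1$ functions. Then there are probability measures $\mu_1,\dots,\mu_k$ on $I$ and a map $\chi:[m]\to[k]$ such that*
$$(\psi_q)_*\mu_{\chi(q)}\le C\,U_{\psi_q(I)}\qquad(q\in[m]).$$

*Proof.* A constant $\psi_q$ satisfies the conclusion for any measure. If all are constant, we are done. Otherwise replace the constant ones by copies of a nonconstant one.

The probability measures $\nu_q=|d\psi_q|/|\psi_q(I)|$ satisfy $(\psi_q)_*\nu_q=U_{\psi_q(I)}$. By monotonicity they are scalar multiples of the $d\psi_q$, so they span a space of dimension at most $k$. Put $\nu=\frac1m\sum_q\nu_q$. The density vector $w=(d\nu_q/d\nu)_q$ can be chosen with values in $[0,m]^m\cap V$, where $V$ is a subspace of dimension at most $k$.

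Partition $[0,m]^m$ into $P=(4m^2)^m$ cubes of side $1/(4m)$. Call a cube *heavy* if its preimage under $w$ has $\nu$-measure at least $1/(2mP)$. The other cubes contribute at most $\frac12$ to $\int w_q\,d\nu=1$. So for each $q$ there is a vector of $V$, lying in a heavy cube, whose $q$-th entry is at least $\frac12$.

Among these $m$ vectors, choose a basis $u^1,\dots,u^l$ of their span with maximal volume. Then $l\le\min\{k,m\}$. By Cramer's rule, each of the $m$ vectors has coefficients in $[-1,1]$ in this basis. Hence for each $q$ there is $p=\chi(q)$ with $u^p_q\ge1/(2m)$.

Let $E_p$ be the preimage of the cube containing $u^p$, and let $\mu_p$ be $\nu$ conditioned on $E_p$. For $p>l$, choose $\mu_p$ arbitrarily. On $E_{\chi(q)}$ we have $w_q\ge1/(4m)$. Thus $\mu_{\chi(q)}\le8m^2P\,\nu_q$, and $C=8m^2P$ works. ∎

We also use the product Ramsey theorem [3, Section 5.1]. Given $d$, $T$ and a number of colours, it provides $M$ with the following property. Call $[a/M,b/M]$, with integers $0\le a<b\le M$, a *grid interval*. For every colouring of the products of $d-1$ grid intervals, there are sets $A_1,\dots,A_{d-1}$ of $2T$ grid points each, such that all products whose $i$-th factor has endpoints in $A_i$ for every $i$ share one colour.

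Suppose now that (1) fails for some $r$. Steps 1–5 show that for every $B\ge1$ there is a continuous $f$, with $\|f\|_\infty\le1$, at distance at least $\frac12$ from every continuous network of Kolmogorov type with widths $(n,m)$ and amplitude at most $B$.

**Step 1: The target function.** Fix an integer $T>(4BCm)^2$, and take $M$ from Ramsey's theorem for $(dn^{d})^m$ colours. A *configuration* consists of

- pairwise disjoint grid intervals $I_{i,1},\dots,I_{i,T}$ for each $i<d$, and
- signs $\epsilon_a\in\{\pm1\}$ for $a\in[T]^{d-1}$.

There are finitely many configurations. Give each its own height $z\in[0,1]$, and set $f=\epsilon_a$ on $\prod_{i<d}I_{i,a_i}\times\{z\}$. By Tietze's theorem, $f$ extends continuously to the cube with $|f|\le1$.

Assume that a network $F=\sum_qg_q\circ h_q$ of the stated kind has $\|F-f\|_\infty<\frac12$. Write $h_q(x)=\sum_i\psi_{qi}(x_i)$, where each $\psi_{qi}$ is continuous and monotone. Let $k_i$ be the number of first-layer neurons reading $x_i$. Then $\sum_ik_i\le n$. Also $k_i\ge1$ for $i<d$, since $f$ takes both values $\pm1$ on some line parallel to the $i$-th axis.

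**Step 2: A homogeneous subgrid.** For each $i<d$ and each grid interval $I$, apply Lemma 3.2 to $\psi_{1i},\dots,\psi_{mi}$. This gives measures $\mu_{i,I,p}$, $p\in[k_i]$, and a map $\chi_{i,I}:[m]\to[k_i]$.

Colour $\prod_{i<d}I_i$ by the maps $\chi_{i,I_i}$, together with the map sending $q$ to the least $i<d$ that minimizes $|\psi_{qi}(I_i)|$. Ramsey's theorem gives sets $A_i$ with a common colour $(\chi_1,\dots,\chi_{d-1},\iota)$.

Pair the points of $A_i$ consecutively to get disjoint intervals $I_{i,1},\dots,I_{i,T}$. Let $H_i$ be the convex hull of $A_i$. It also has endpoints in $A_i$, so
$$|\psi_{qj}(H_j)|\le|\psi_{qi}(I_{i,t})|\qquad\text{for }j=\iota(q),\ i\in[d-1]\setminus\{j\},\ t\in[T].\tag{8}$$

**Step 3: One measure index per coordinate.** We claim that there are $v_i\in[k_i]$, $i<d$, such that
$$\text{every }q\text{ has an index }i\ne\iota(q)\text{ with }\chi_i(q)=v_i.\tag{9}$$
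Choose $v_1,\dots,v_{d-1-2r}$ independently and uniformly. For a given $q$, at least $D=d-2r-2$ of these indices differ from $\iota(q)$. By Cauchy–Schwarz, the probability that none of them satisfies (9) is at most
$$\exp\Big(-\sum 1/k_i\Big)\le e^{-D^2/n},$$
where the sum runs over those indices.

Since (1) fails, the expected number of such $q$ is less than $r+1$. Fix a choice leaving at most $r$ of them. Assign to each remaining $q$ two of the $2r$ unused coordinates, and set $v_i=\chi_i(q)$ on both. One of the two differs from $\iota(q)$. Any coordinates still unused get arbitrary values, and (9) holds.

**Step 4: The image measures overlap.** For $a\in[T]^{d-1}$, put
$$\mu_a=\bigotimes_{i<d}\mu_{i,I_{i,a_i},v_i},\qquad\bar h_q(x)=\sum_{i<d}\psi_{qi}(x_i).$$
Fix $q$, let $j=\iota(q)$, and take $i$ from (9). Fix all entries of $a$ except $a_j$.

The measure $(\bar h_q)_*\mu_a$ is a convolution of $d-1$ probability measures, and only the $j$-th depends on $a_j$. That factor is supported in $K'=\psi_{qj}(H_j)$. The $i$-th factor is at most $CU_K$, where $K=\psi_{qi}(I_{i,a_i})$.

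By (8), $|K'|\le|K|$. Hence the convolution of these two factors is at most $2C\,U_{K+K'}$, also when $|K|=0$. It follows that
$$(\bar h_q)_*\mu_a\le2C\lambda$$
for a probability measure $\lambda$ independent of $a_j$.

Let $\rho_a\in[0,2C]$ be the density of $(\bar h_q)_*\mu_a$ with respect to $\lambda$. For independent uniform signs,
$$\mathbb E\,\Big\|\sum_{a_j=1}^T\epsilon_a(\bar h_q)_*\mu_a\Big\|\le\int\Big(\sum_{a_j=1}^T\rho_a^2\Big)^{1/2}d\lambda\le2C\sqrt T .$$
Summing over the other entries of $a$ and over $q$, we find signs with
$$\sum_q\Big\|\sum_a\epsilon_a(\bar h_q)_*\mu_a\Big\|\le2Cm\,T^{d-3/2}.$$

**Step 5: The contradiction.** These signs and the intervals of Step 2 form a configuration. Let $z$ be its height. The $q$-th term of $F(\cdot,z)$ is a function of $\bar h_q$ bounded by $B$. Hence
$$\tfrac12T^{d-1}\le\sum_a\epsilon_a\int F(\cdot,z)\,d\mu_a\le2BCm\,T^{d-3/2}.$$
This contradicts the choice of $T$.

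**Step 6: One target for all amplitudes.** For $j\ge1$, let $f_j$ be the function obtained for $B=j2^j$. Transplant $2^{-j}f_j$ affinely onto $[4^{-j},2\cdot4^{-j}]^d$, set $f(0)=0$, and extend continuously to $[0,1]^d$.

Restricting to a subcube and rescaling preserve the widths and the Kolmogorov type. So every network in the class with amplitude at most $j$ is at distance at least $2^{-j-1}$ from $f$. Thus $(n,m)$ is not sufficient. ∎

## 4. Approximation with explicit parameters

Section 4 of [14] replaces the floor by a continuous staircase and obtains $L^p$ estimates for $p<\infty$. Its authors indicate a uniform version with $2d+3$ hidden layers and leave it for future work. We show that three hidden layers of fixed width suffice. The digit storage follows [14, 2], and the shifted grids follow [7]. The new device is a telescoping sum that suppresses the grids on which the stored value cannot be read.

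Let $\delta=1/(3d+3)$. Let $S$ be the continuous function that equals $n$ on $[n,n+1-\delta]$ and is affine on $[n+1-\delta,n+1]$, for every $n\in\mathbb Z$.

**Theorem 4.1.** *For every $f\in C([0,1]^d)$ and every integer $N\ge1$, there is a network $\phi$ with closed-form parameters and three hidden layers, of widths $3d(d+1)$, $2d+2$, $2d+2$ and with activations $S$, $2^t$, $S$, such that*
$$\|\phi-f\|_\infty\le\omega_f(\sqrt d)\,2^{-N}+\omega_f(\sqrt d\,2^{-N}).$$

*Proof.* **Step 1: Storing the samples.** The constant case is trivial. Since $\omega_f(\sqrt d)=\max f-\min f$, an affine change of output lets us assume $\min f=0$ and $\max f=1$.

Put $J=2^N$ and $K=N+\lceil\log_2(7d+6)\rceil$. For $n\in\{0,\dots,J\}^d$, let $\kappa(n)=\sum_i(J+1)^{i-1}n_i$, and define
$$a=\sum_n\big\lfloor(2^K\delta-1)f(n/J)\big\rfloor\,2^{-K(\kappa(n)+1)} .$$
This is an expansion in base $2^K$. Hence the fractional part of $a2^{K\kappa(n)}$ is $\delta y_n$, where
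$$y_n\in[0,1],\qquad|y_n-f(n/J)|\le2^{1-K}/\delta=6(d+1)2^{-K}.\tag{10}$$

**Step 2: The network.** For $q=0,\dots,d$, put $t_{qi}=Jx_i+3q\delta$ and
$$\kappa_q=\sum_i(J+1)^{i-1}S(t_{qi}),\qquad\beta_q=\sum_i\big(S(t_{qi}+\delta)-S(t_{qi}-\delta)\big).$$
Let $V_{-1}=0$ and $V_q=\sum_{p=0}^q2^{-K\beta_p}$. The network
$$\phi(x)=\sum_{q=0}^d\Big[S\big(\delta V_q-a2^{K\kappa_q}\big)-S\big(\delta V_{q-1}-a2^{K\kappa_q}\big)\Big]$$
has the stated architecture.

**Step 3: The weights.** The function $S(t+\delta)-S(t-\delta)$ is nonnegative. It equals $1$ on $\mathbb Z+[-\delta,0]$ and vanishes outside $\mathbb Z+(-2\delta,\delta)$.

For each $i$, the points $t_{0i},\dots,t_{di}$ are spaced by $3\delta$ modulo $1$, so at most one lies in the latter set. Hence some $\beta_q$ vanishes, and $1\le V_d\le d+1$. The intervals $W_q=[V_{q-1},V_q]$ therefore tile an interval containing $[0,1]$.

**Step 4: The error.** If $\beta_q\ge1$, then both $|W_q|$ and the $q$-th summand of $\phi$ lie in $[0,2^{-K}]$, because $S$ is nondecreasing and $\delta^{-1}$-Lipschitz. There are at most $d$ such indices.

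If $\beta_q<1$, then $S(t_{qi})=\lfloor t_{qi}\rfloor=:n_i$ for all $i$. So $\kappa_q=\kappa(n)$ and $|x_i-n_i/J|\le1/J$. By (10),
$$|y_n-f(x)|\le\eta:=\omega_f(\sqrt d/J)+6(d+1)2^{-K}.$$
We have $S(t+1)=S(t)+1$, and
$$S(\delta v-\delta y)=\min\{v,y\}-y\qquad(0\le v\le d+1,\ 0\le y\le1).$$
The $q$-th summand is therefore the length of $W_q\cap[0,y_n]$.

Summing over the tiling gives
$$f(x)-\eta-d2^{-K}\le\phi(x)\le f(x)+\eta+d2^{-K}.$$
Since $(7d+6)2^{-K}\le2^{-N}$, the bound follows. ∎

## 5. Conclusion

Two hidden layers and one elementary analytic activation give arbitrary uniform accuracy with $(1+o(1))d^2/\ln d$ neurons. The depth is optimal among all networks with continuous activations. The count is asymptotically optimal among those of Kolmogorov type with bounded amplitude. With a third layer, continuous activations also allow closed-form parameters at fixed width. It remains open whether two-hidden-layer networks outside this class can use substantially fewer neurons.
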